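# A Short Proof for Online Non-metric Facility Location with Service Installation Costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location, Service Installation Costs, Online Algorithms, Competitive Analysis, Local Ratio.

**Abstract:** We give a short, self-contained proof of the $O(\log(nk)\log m)$ competitive ratio stated by Markarian for non-metric *Online Facility Location with Service Installation Costs* (OFL-SIC), with $m$ facilities, $n$ requests and $k$ services. Our algorithm keeps $m$ copies of each facility and divides the prices in the $j$-th copy by $j$. For each requested service it lists $m$ copies by repeated subtraction, and uses the one that comes first in a fixed random order. The analysis consists of one counting argument and one union bound. Against an oblivious adversary, the ratio is at most $2H_m(1+\ln(nk))$, where $H_m$ is the $m$-th harmonic number. The algorithm runs in polynomial time and does not need to know $n$. By Korman's lower bound for Online Set Cover, the ratio is asymptotically optimal in the worst case among polynomial-time algorithms, unless NP $\subseteq$ BPP.

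## 1 INTRODUCTION

A provider that serves a growing population must decide where to build and what to offer at each site. Shmoys *et al.* (Shmoys et al., 2004) modeled this by adding service installation costs to Facility Location. Markarian (Markarian, 2021) considered the version in which requests are not known in advance and distances need not form a metric.

**Definition 1.** (Non-metric OFL-SIC). *There are $m$ facilities and $k$ services. Each facility has an opening cost and an installation cost for each service, all known at the start. Then $n$ requests arrive one by one. Each reveals the services it needs and its connecting cost to each facility. Before the next arrival, the algorithm must connect the request to open facilities at which, between them, all these services are installed. It may open facilities and install services at any time, and can undo nothing. It seeks to minimize the sum of the opening, installation and connecting costs that it pays.*

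Costs are nonnegative. We allow infinite costs, provided that the optimal offline cost $Opt$ is finite. A randomized algorithm is *$\rho$-competitive* if its expected cost is at most $\rho\cdot Opt$ on every input fixed in advance, that is, against an oblivious adversary.

The main theorem of (Markarian, 2021) states that a ratio of $O(\log(nk)\log m)$ is achievable, and that it is asymptotically optimal for polynomial-time algorithms unless NP $\subseteq$ BPP. This paper gives a simpler proof.

## 2 OUR CONTRIBUTION

We present a polynomial-time algorithm with competitive ratio $2H_m(1+\ln(nk))$, where $H_m=\sum_{j=1}^m 1/j\le 1+\ln m$. The proof of this bound relies on no earlier result.

The shortest earlier route known to us is the method of Alon *et al.* (Alon et al., 2006), on which Markarian's algorithm is also built. It grows a fractional solution by multiplicative updates and bounds the number of updates. It then rounds the solution with random thresholds tuned to the number of requests. The rounding can fail, so a repair step is added and its cost is analyzed. Our proof dispenses with most of this.

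- **No fractional solution or multiplicative update.** Each requested service takes exactly $m$ rounds of subtraction. There is no growth rate to estimate and no termination argument. The factor $H_m$ is simply the total price of $m$ copies of an item of cost 1.
- **No repair step.** The random choice always gives a feasible solution.
- **No parameters.** The algorithm needs no estimate of $n$ or $Opt$. Zero costs and very small costs need no special treatment.

For optimality we cite, as Markarian does, the lower bound of Korman (Korman, 2005). The two reductions are given in full.

**Outline.** Section 3 discusses earlier work and the origin of the ideas used. Section 4 treats the lower bound. Sections 5 and 6 contain the algorithm and its analysis, and can be read without Sections 3 and 4. Section 7 concludes.

## 3 RELATED WORK

Offline, service installation costs were studied in metric spaces in (Shmoys et al., 2004), and the non-metric multi-commodity problem in (Fleischer et al., 2006). The online metric multi-commodity problem is treated in (Castenow et al., 2020).

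For $k=1$, Alon *et al.* (Alon et al., 2006) obtained the ratio $O(\log m\log n)$, using one random threshold per facility. Bienkowski *et al.* (Bienkowski et al., 2021) came close to this ratio deterministically when the potential clients are known. Kesselheim *et al.* (Kesselheim et al., 2025) avoid fractional solutions for Online Set Cover and its generalizations. They guess the optimum and repeatedly solve an online packing problem with random activation thresholds. Levin (Levin, 2026) proved an unconditional lower bound for Online Set Cover that is within doubly logarithmic factors of Korman's.

The analysis in (Markarian, 2021) needs a correction at one point. It multiplies probabilities over the edges of a cut, although all edges share a single threshold. If all costs are 1, the first requested service gives fraction $1/m$ to each edge on its $m$ paths. The threshold falls below $1/m$ with probability only $O(\log(nk)/m)$, so the rounding usually fails when $m$ is large. One threshold per facility restores the required independence. Our proof does not depend on that analysis.

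We borrow several ideas.

- Each round of subtraction is a step of the local-ratio method (Bar-Yehuda and Even, 1981).
- Pricing the $j$-th copy at a $1/j$ share is a discrete counterpart of the multiplicative updates of (Alon et al., 2006; Buchbinder and Naor, 2009), where a variable grows faster the larger it already is.
- Choosing the first member of a set in a shared random order is min-wise sampling (Broder, 1997). Lemma 2 is the exponential-clock argument of Buchbinder, Naor and Schwartz (Buchbinder et al., 2013) for Set Cover, in the case of equal rates.
- Bhore *et al.* (Bhore et al., 2026) also use copies to make covering constraints uniform. They select the copies by running a fractional algorithm.

What we have not found in earlier work is the use of local ratio on harmonically priced copies in place of the fractional algorithm.

## 4 LOWER BOUND

**Definition 2.** (Online Set Cover, OSC). *A universe of $u$ elements and $m$ subsets with costs are known in advance. Some of the elements arrive one by one, and each must belong to a purchased subset before the next arrives. The total cost of the purchased subsets is to be minimized.*

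We use the following result of Korman (Korman, 2005): *unless NP $\subseteq$ BPP, every randomized polynomial-time algorithm for OSC has worst-case competitive ratio $\Omega(\log m\log u)$.*

We may assume that there are exactly $u$ arrivals, by discarding repetitions and then repeating the last element as needed. Let $W$ be the total cost of all subsets. In both reductions below, each subset becomes a facility whose opening cost is the cost of the subset.

**Observation 1.** *A $\rho$-competitive algorithm for OFL-SIC with $m$ facilities, $n=u$ and $k=1$ gives a $\rho$-competitive algorithm for OSC, with polynomial overhead.*

*Proof.* Installing the single service is free. An arriving element becomes a request for that service. Its connecting cost is 0 for the subsets that contain it and $W$ for the others. Every cover gives a solution of the same cost, so the optimum does not increase.

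To solve OSC, buy a subset whenever its facility is opened. Buy all remaining subsets the first time one of the penalties $W$ is paid. This covers every element on arrival and costs no more than the OFL-SIC algorithm pays. □

**Observation 2.** *The same holds with $n=k=u$, even if all connecting costs are zero.*

*Proof.* Each element becomes a service. Its installation cost is 0 at the subsets that contain it and $W$ at the others. An arriving element becomes a request for its own service, with all connecting costs 0. Solutions translate exactly as in Observation 1. □

In both reductions $\log u\le\log(nk)\le 2\log u$, so Korman's result gives the following.

**Theorem 1.** (Lower Bound). *Unless NP $\subseteq$ BPP, every randomized polynomial-time algorithm for non-metric OFL-SIC has worst-case competitive ratio $\Omega(\log(nk)\log m)$.*

Like Korman's result, this concerns a family of instances of growing size. It is not a statement about each triple $(m,n,k)$ separately.

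## 5 ONLINE ALGORITHM

The *items* of a facility $f$ are the things that can be bought there: opening $f$, installing a given service at $f$, and connecting a given request to $f$. We write $w(e)$ for the cost of item $e$.

A *demand* is a pair $d=(r,s)$ in which request $r$ needs service $s$. There are $N\le nk$ demands, and we may assume $N\ge1$. The *bundle* $B(d,f)$ consists of three items: opening $f$, installing $s$ at $f$, and connecting $r$ to $f$. A set of items is a feasible solution exactly when it contains a whole bundle for every demand.

**Copies and Debts.** For each facility $f$ we keep $m$ *copies* $(f,1),\dots,(f,m)$. Copy $(f,j)$ has its own *debt* for each item $e$ of $f$, initially $w(e)/j$. Debts for connecting a request are created when that request arrives. Debts are never reset. They serve only for bookkeeping, and paying them buys nothing.

**Random Order.** At the start we draw a uniformly random order of all $m^2$ copies. This is the only random choice.

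The demands of an arriving request are handled one after another, as follows.

**Online Algorithm for a Demand $d$.**

1. Set $T_d=\emptyset$, and set $j_f=1$ for every facility $f$. Perform the following *round* $m$ times.
   - (a) For each $f$, let $R_f$ be the total debt of copy $(f,j_f)$ on the items of $B(d,f)$. Let $g$ be the first facility that minimizes $R_f$, and let $\delta=R_g$.
   - (b) For every $f$, *pay* $\delta$ to copy $(f,j_f)$. That is, reduce its debts on $B(d,f)$ by $\delta$ in total, item by item, keeping each nonnegative.
   - (c) Copy $(g,j_g)$ now owes nothing on $B(d,g)$. Add it to $T_d$ and increase $j_g$ by 1.
2. Let $(f,j)$ be the member of $T_d$ that comes first in the random order. We say that it *wins* $d$. Buy the items of $B(d,f)$ that are not yet owned.

For example, suppose $m=2$ and the bundles of the first demand cost 6 and 8. The first round pays 6 and adds $(1,1)$ to $T_d$. In the second round, $(1,2)$ owes 3 and $(2,1)$ owes 2, so $(2,1)$ is added. Each facility then serves $d$ with probability $1/2$.

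Every round increases exactly one index. Hence, during (a) and (b) of round $i\le m$,

$$j_f\le i\le m\ \text{ for all } f,\qquad\text{and}\qquad \sum_f j_f=m+i-1<2m. \tag{1}$$

In particular, the copies referred to exist, and $T_d$ ends with $m$ distinct copies. The amount $\delta$ is finite because $d$ has a bundle of finite cost. Step (b) is possible because $\delta\le R_f$ for all $f$. Step 2 buys a whole bundle, so the solution is always feasible.

Step 1 looks at neither the random order nor the purchases. Therefore *the sets $T_d$ and all payments are determined by the input alone*.

**Remark.** Each demand takes $O(m^2)$ arithmetic operations, and debts change only by subtraction. For rational costs, all debts become integers of polynomial length when multiplied by $m!$ and by a common denominator of the costs seen so far. The running time is thus polynomial.

## 6 COMPETITIVE ANALYSIS

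Fix the input. For a copy $c=(f,j)$, let its *value* $V_c$ be $j$ times the total amount ever paid to it. The values are not random.

Suppose an item $e$ is bought because $c$ wins a demand. Then the debt of $c$ on $e$ has been cleared, so $c$ has been paid $w(e)/j$ for this item. No item is bought twice, so all the items bought through $c$ together cost at most $V_c$. Writing $Cost$ for the cost of the algorithm, we get

$$Cost\ \le \sum_{c\text{ wins some demand}} V_c. \tag{2}$$

It remains to bound the total value and the probability that a copy ever wins.

**Lemma 1.** $\sum_c V_c\le 2mH_m\cdot Opt$.

*Proof.* Let $\Delta$ be the sum of the amounts $\delta$ over all rounds of all demands. By (1), a round adds $\delta\sum_f j_f\le 2m\delta$ to the total value. Hence $\sum_c V_c\le 2m\Delta$.

Let $S$ be an optimal set of items. Summed over all copies, the initial debts on the items of $S$ amount to

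$$\sum_{e\in S}\sum_{j=1}^m \frac{w(e)}{j}=H_m\cdot Opt.$$

For each demand $d$, some bundle $B(d,f)$ lies in $S$. Every round of $d$ pays $\delta$ to a copy of $f$ on this bundle, and so lowers the total debt on $S$ by at least $\delta$. Debts never become negative, so $\Delta\le H_m\cdot Opt$. □

**Lemma 2.** *Each copy wins some demand with probability at most $(1+\ln N)/m$.*

*Proof.* We may generate the random order by giving the copies independent exponential labels of mean 1 and sorting them increasingly. Fix a copy $c$ and let $t=(\ln N)/m$. The label of $c$ is at most $t$ with probability $1-e^{-t}\le t$.

If $c$ wins a demand $d$ with a label above $t$, then all $m$ labels in the fixed set $T_d$ exceed $t$, and that of $c$ is the smallest. By symmetry among the members of $T_d$, this has probability at most $e^{-mt}/m=1/(Nm)$. A union bound over the $N$ demands shows that $c$ wins some demand with probability at most $t+1/m$. □

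Taking expectations in (2) and applying the two lemmas gives

$$\mathbb E[Cost]\ \le\ \frac{1+\ln N}{m}\sum_c V_c\ \le\ 2H_m(1+\ln N)\cdot Opt.$$

Since $N\le nk$, this bound and Theorem 1 prove the main theorem.

**Theorem 2.** (Upper Bound). *Non-metric OFL-SIC has a randomized polynomial-time online algorithm that does not know $n$ and is $2H_m(1+\ln(nk))$-competitive against an oblivious adversary. For $m,nk\ge2$, this ratio is $O(\log(nk)\log m)$. Unless NP $\subseteq$ BPP, it is asymptotically optimal among polynomial-time algorithms, in the sense of Theorem 1.*

## 7 CONCLUDING REMARKS & FUTURE WORK

The proof never uses the fact that a bundle has three items. It needs only that each demand names one bundle per facility, made of items belonging to that facility. The ratio $2H_m(1+\ln N)$ therefore holds for every problem of this form. One example is the variant in which a connecting cost is paid separately for each service. Another is the online non-metric problem with hierarchical facility costs (Svitkina and Tardos, 2010), where a bundle consists of a connection and a root-to-leaf path in the facility's cost tree.

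Our algorithm keeps $m$ debts per item, and it would be interesting to know whether an equally short proof can do with one. The questions in (Markarian, 2021) about arbitrary facility cost functions and capacities are not addressed here.
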